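\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\g}{\mathbf{g}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}

\title{Topological Rigidity of the 3D-Contact Sub-Riemannian\\ Conjugate Locus away from Space Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a connected 3D-contact sub-Riemannian manifold which nowhere agrees to infinite order with a space form. We prove that a homeomorphism between it and any other 3D-contact sub-Riemannian manifold which matches the small conjugate loci, locally uniformly in the base point, is a smooth homothety. This covers generic structures and all analytic structures other than space forms. For homeomorphisms of class $C^1$, rigidity holds if and only if no open subset is a space form. We also show that space forms are the only structures whose small caustics are all curves.
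\end{abstract}

\section{Introduction}

Every point $p$ of a 3D-contact sub-Riemannian manifold is a limit of its own first conjugate points. These form two thin horns issuing from $p$, the upper and lower \textit{semi-caustics}. Their expansions were computed in \cite{A,EGK}, and the basic invariants of the geometry appear there as coefficients. The generic shapes of one horn were listed in \cite{AEG}. Bonnet, Gauthier and Rossi \cite{BGR} then determined which shapes of the two horns can occur together, and obtained a finite list of pairs of symbols. Structures coming from the Dido problem were treated in \cite{AG,Ba}, and higher dimensions in \cite{S}. Finally, it was shown in \cite{ACGZ} that a generic caustic, although stable away from $p$, has smooth moduli at $p$.

All these works go from the metric to the caustic. Here we ask how much of the metric the caustics remember. A single caustic may remember very little: for any structure invariant under rotations about an axis, the small caustics of the points of the axis lie on that axis. The answer changes completely when the caustics of all points are considered together. We say that a homeomorphism $f$ \textit{preserves caustics} if two nearby points are conjugate along a short geodesic exactly when their images are (see Definition \ref{def:Gamma}). Such a map is not assumed to respect geodesics, lengths, the contact distribution or the smooth structure.

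The obvious examples are the \textit{homotheties}, i.e. the smooth diffeomorphisms which match the distributions and multiply the metric by a constant. There are many others on a \textit{space form}, i.e. a structure locally homothetic to the standard one on the Heisenberg group, $SU(2)$ or $SL(2)$. We denote by $M_\infty$ the closed set of points at which the torsion and the gradient of the curvature vanish to infinite order. Its interior is the largest open subset of $M$ which is locally a space form. We call a set \textit{thin} if it is contained in a countable union of smooth embedded surfaces.

\begin{thm}[Main result]\label{thm:main}
Let $M$ and $M'$ be smooth connected 3D-contact sub-Riemannian manifolds, and let $f:M'\to M$ be a homeomorphism which preserves caustics.
\begin{enumerate}
\item[(i)] If $M_\infty$ is empty, or more generally thin, then $f$ is a homothety.
\item[(ii)] If $M_\infty$ has empty interior, then $f$ is locally a homothety on an open dense set. If moreover $f$ is of class $C^1$, then it is a homothety.
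\item[(iii)] If $M_\infty$ has nonempty interior, then $M$ has diffeomorphisms which preserve caustics and are not homotheties.
\end{enumerate}
\end{thm}

Nothing is assumed on $M'$. The set $M_\infty$ is empty for generic structures such as those of \cite{BGR}, and for every connected analytic structure which is not a space form. In these classes, the \emph{topological} type of the family of caustics is thus a complete invariant of the metric up to scale. We do not know whether a merely continuous $f$ must be a global homothety when $M_\infty$ has empty interior but is not thin.

The statement is of the same kind as the theorems of Alexandrov and Zeeman \cite{Z} and of Hawking, King and McCarthy \cite{HKM}, by which light cones determine a conformal Lorentzian structure. In contact sub-Riemannian geometry, the closest rigidity result we know is due to Zelenko \cite{Ze}: two metrics on the same distribution with the same unparametrized geodesics are proportional. Our data contain neither the geodesics nor the distribution.

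The proof has three parts. In Section \ref{sec:caustics} we describe small caustics without any genericity assumption. On an open dense subset of $M\setminus M_\infty$, their sections at height $\pi h^2$ are asymptotic to astroids of size $h^3$, $h^5$ or $h^7$. The first two cases are known \cite{A,EGK,AG}, and what matters here is that the list stops at the third. In Section \ref{sec:smooth} we treat diffeomorphisms. In Section \ref{sec:top} we prove smoothness, using as coordinates the heights at which the caustic of a variable point crosses three fixed Reeb orbits. This step adapts the light-ray coordinates of \cite{HKM} and the principle that topological equivalences of webs are smooth \cite{DJ}.

\section{Small caustics of an arbitrary 3D-contact structure}\label{sec:caustics}

We refer to \cite{ABB} for the basic notions. Let $(M,\Delta,\g)$ be a 3D-contact sub-Riemannian manifold. Locally, and up to sign, there is a unique form $\alpha$ with kernel $\Delta$ such that $|d\alpha|$ is the area element of $\g$ on $\Delta$. We orient $\Delta$ by $-d\alpha$, and we denote by $J$ the rotation by $\pi/2$ and by $R$ the Reeb field of $\alpha$.

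The \textit{torsion} is the trace-free symmetric tensor $A=\frac12\Lcal_R\g$ on $\Delta$. When $A\equiv0$, the metric descends to the local surface of Reeb orbits. We normalize the Webster \textit{curvature} $\kappa$ so that it is then the Gauss curvature of this surface. Space forms are characterized by $A\equiv0$ and $\kappa$ locally constant. We write $\nabla$ for the horizontal gradient, and $Q$ for the trace-free symmetric part of the horizontal Hessian of $\kappa$ with respect to the Tanaka--Webster connection. The norms $|A|$ and $|Q|$ are operator norms. A tensor is \textit{flat} at a point if it vanishes there to infinite order.

\begin{Def}[Regular points]
We set
\[
M_3=\{A\neq0\},\qquad M_5=\{A\text{ is flat},\ Q\neq0\},\qquad M_7=\{A,Q\text{ are flat},\ \nabla\kappa\neq0\},
\]
and $M_\infty=\{A,\nabla\kappa\text{ are flat}\}$. The points of $M_3\cup M_5\cup M_7$ are called \textnormal{regular}.
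\end{Def}

The union of the interiors of these four sets is dense in $M$. At a point belonging to none of them, one of $A,Q,\nabla\kappa$ has a zero of finite order. Some partial derivative of some component then vanishes at this point with nonzero differential. Hence
\begin{equation}\label{eq:thin}
M\setminus(M_3\cup M_5\cup M_7\cup M_\infty)\ \text{ is thin.}
\end{equation}

We shall use the following known expansions, see \cite{A,EGK} and \cite[Chapter 19]{ABB}.

\begin{prop}[Short conjugate times]\label{prop:known}
Consider unit-speed geodesics with initial covector $\zeta\in T_p^*M$. The following holds locally uniformly in $p$. If $\zeta(R)$ stays bounded, the first conjugate time stays away from zero. If $\zeta(R)=1/\rho$ with $\rho\to0^+$, the first conjugate time is $2\pi\rho+O(\rho^3)$ and the first conjugate point is
\[
p+\pi\rho^2R+\rho^3Y+O(\rho^4).
\]
As the initial velocity turns, $Y\in\Delta_p$ describes an astroid whose cusps lie at distance $c|A(p)|$ from its centre, where $c>0$ is a universal constant.
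\end{prop}

\begin{Def}[Conjugacy relation]\label{def:Gamma}
Consider the pairs $(p,q)$ such that $q$ is the first conjugate point of $p$ along a geodesic of length less than $\epsilon$. By Proposition \ref{prop:known}, the germ of this set at a point of the diagonal is independent of $\epsilon$, once $\epsilon$ is small. We denote it by $\Gamma$. A homeomorphism $f:M'\to M$ \textnormal{preserves caustics} if, for every $p'\in M'$, the map $f\times f$ sends the germ of $\Gamma'$ at $(p',p')$ onto the germ of $\Gamma$ at $(f(p'),f(p'))$.
\end{Def}

We have $\Gamma=\Gamma^+\cup\Gamma^-$ according to the sign of $\zeta(R)$, and changing the sign of $\alpha$ exchanges the two halves. The upper semi-caustic of $p$ is $\Gamma^+(p)=\{q:(p,q)\in\Gamma^+\}$.

Fix a local positive orthonormal frame, which identifies each $\Delta_p$ with $\C$. For $z=x+iy\in\Delta_p$, follow for unit time the geodesic with initial velocity $z$ and $\zeta(R)=0$, then follow the Reeb flow for time $w$. This defines a chart $\Psi_p(z,w)$ depending smoothly on $p$. In this chart $R=\partial_w$, and the rays of the plane $\{w=0\}$ are horizontal and have unit speed. Therefore
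\begin{equation}\label{eq:chart}
\alpha=dw-\tfrac12(1+b(z))(x\,dy-y\,dx),\qquad b(0)=0,\qquad G_{(z,0)}(z,z)=|z|^2,
\end{equation}
where $G_{(z,w)}$ is the quadratic form in $dz,d\bar z$ which induces $\g$ on $\Delta$. The next lemma uses the suspension of the caustic and the $SO(2)$-decomposition of \cite{EGK,AEG}.

\begin{lem}[Sections of the semi-caustic]\label{lem:param}
The set $\Gamma^+(p)$ is parametrized by
\[
\Kcal(p,h,\theta)=\Psi_p\big(Z(p,h,\theta),\pi h^2\big),\qquad h>0\text{ small},\quad\theta\in\Sbb^1,
\]
where $e^{i\theta}$ is the initial velocity. The function $Z$ is smooth up to $h=0$, with Taylor series $\sum_{k\geq3}h^kZ_k(p,\theta)$, and has the following properties.
\begin{enumerate}
\item[(i)] $\partial_\theta Z=\sigma v$, where $\sigma$ is smooth and real, and $v$ is a smooth unit vector equal to $e^{i\theta}$ for $h=0$.
\item[(ii)] If $Z_k$ is independent of $\theta$ for all $k<m$, then $\partial_\theta Z_m=\sigma_me^{i\theta}$, where the real function $\sigma_m$ has no Fourier components of frequency $0$ or $\pm1$.
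\item[(iii)] If the structure is invariant under the rotations of $z$, then $Z(p,\cdot,\cdot)=0$. This applies to every interior point of $M_\infty$.
\item[(iv)] $e^{-i\theta}Z_{n+1}$ is a trigonometric polynomial of degree at most $n$, whose frequencies have the parity of $n$.
\end{enumerate}
\end{lem}

\begin{proof}
Pull back $\alpha$ and $\g$ by $(z,w)\mapsto(hz,h^2w)$ and divide them by $h^2$. The resulting structure is smooth in $(p,h)$ and is the Heisenberg structure for $h=0$. Let $E(t,\nu,\theta)$ be its exponential map, where $t$ is the length and $\nu$ the initial vertical momentum. For $h=0$,
\[
E=\Big(e^{i\theta}\,\frac{e^{i\nu t}-1}{i\nu},\ \frac{\nu t-\sin\nu t}{2\nu^2}\Big),
\]
and at $(t,\nu)=(2\pi,1)$ we find
\[
\partial_tE=(e^{i\theta},0),\quad\partial_\nu E=(2\pi e^{i\theta},-2\pi),\quad\partial_\theta E=0,\quad\partial_t\partial_\theta E=(ie^{i\theta},0).
\]
The implicit function theorem solves the equations $\det dE=0$, $w(E)=\pi$ for smooth functions $t,\nu$ of $(p,h,\theta)$. We define $Z$ by $E=(Z/h,\pi)$ on this solution. In the original structure $\rho=h/\nu$, so Proposition \ref{prop:known} shows that we have parametrized $\Gamma^+(p)$ and that $Z=O(h^3)$.

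Along the solution, the image of $dE$ is the plane spanned by $\partial_tE$ and $\partial_\nu E$. Its intersection with $\{dw=0\}$ is a line, which defines $v$ and proves (i). By the Gauss lemma, the final covector $\zeta_1$ of the geodesic satisfies $\zeta_1\circ dE=dt$. Hence
\[
h\,\partial_\theta t=\sigma\,\zeta_1(v),\qquad\zeta_1(v)=1+O(h).
\]
Integrating in $\theta$ gives $\int\sigma_m\,d\theta=0$, while $\int\sigma_me^{i\theta}d\theta=0$ because $Z_m$ is periodic. This is (ii). Under the assumption of (iii), $t$ is independent of $\theta$, so $\sigma=0$. As $Z(\theta)=e^{i\theta}Z(0)$, we get $Z=0$.

For (iv), give the weight $j+k+2l$ to the Taylor coefficient of $z^j\bar z^kw^l$ in $b$ or in a component of $G$. The rescaling multiplies a coefficient of weight $n$ by $h^n$. Differentiating the geodesic equations and the implicit equations with respect to $h$ at $h=0$, we see that $Z_{n+1}(p,0)$ is a universal polynomial of weight $n$ in these coefficients.

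Rotating the frame by $\theta$ replaces $Z_{n+1}(p,0)$ by $e^{-i\theta}Z_{n+1}(p,\theta)$. It multiplies each coefficient by $e^{is\theta}$, where the frequency $s$ is $j-k$ or $j-k\pm2$. Thus $s$ has the parity of the weight. Moreover $|s|$ exceeds the weight only for the terms $z^jdz^2$ and $\bar z^kd\bar z^2$, and these vanish by the last identity in \eqref{eq:chart}.
\end{proof}

We call \textit{standard astroid of radius $r$} a curve
$a(\theta)=\frac r4e^{i\theta}\big(3e^{-2i(\theta-\theta_0)}+e^{2i(\theta-\theta_0)}\big)$.
It satisfies
\begin{equation}\label{eq:astroid}
\partial_\theta a=-\tfrac{3r}{2}\sin2(\theta-\theta_0)\,e^{i\theta},\qquad\det(e^{i\theta},a)=-\tfrac r2\sin2(\theta-\theta_0).
\end{equation}
For $r>0$ it is a Jordan curve, whose four cusps form a square inscribed in the circle $|z|=r$.

\begin{thm}[The three astroids]\label{thm:astroids}
Let $p\in M_m$ with $m\in\{3,5,7\}$. Then $Z_k$ is independent of $\theta$ for $k<m$, and $Z_m$ is a standard astroid of radius
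\[
r=c|A|\quad(m=3),\qquad r=\tfrac\pi2|Q|\quad(m=5),\qquad r=\tfrac\pi{12}|\nabla\kappa|^2\quad(m=7).
\]
For $m=5$ and $m=7$, we have $Z_3=0$ and $Z_4=V(p)$, where $V=-\frac\pi4J\nabla\kappa$.
\end{thm}

The terms $Z_4$ and $Z_5$ are those of the Dido problem \cite{AG,Ba}, and \cite{Ba} also expands further for generic families. We derive what we need by hand.

\begin{proof}
Suppose that $m$ is odd and that $\sigma_m$ in Lemma \ref{lem:param}(ii) has only the frequencies $\pm2$. By (iv), $Z_m$ has mean zero, so by \eqref{eq:astroid} it is a standard astroid, possibly of radius zero. This applies to $m=3$, and Proposition \ref{prop:known} gives the radius.

Now let $A$ be flat at $p$, so that $Z_3=0$. Replacing $G_{(z,w)}$ by $G_{(z,0)}$ changes no Taylor series at $p$, so we may assume $A\equiv0$. Then $z$ is a Riemannian normal coordinate on the surface of Reeb orbits. The coefficients of $b$ and $G$ are universal polynomials in the complex covariant derivatives $\kappa_I(p)$, where $I$ is a word in $1,\bar1$. The weight of $\kappa_I$ is $2+|I|$, and its frequency is the number of letters $1$ minus the number of letters $\bar1$. We apply Lemma \ref{lem:param}(ii) weight by weight.

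In weight $3$ there are only $\kappa_1$ and $\kappa_{\bar1}$. Hence $\sigma_4=0$, and $Z_4$ is a universal complex multiple of $\nabla\kappa$. In weight $4$, the only monomials of nonzero frequency are $\kappa_{11}$ and its conjugate, which are the components of $Q$. So $Z_5$ is a standard astroid of radius $c_5|Q|$, with $c_5$ universal.

Assume in addition that $Q$ is flat at $p$. By the Ricci identity, $\kappa_{1\bar11}-\kappa_{11\bar1}$ is a constant multiple of $\kappa\kappa_1$. By induction, every $\kappa_I(p)$ is then a universal polynomial in $\kappa,\kappa_1,\kappa_{\bar1},\kappa_{1\bar1}$. In weight $5$ the only monomials are $\kappa\kappa_1$ and its conjugate, so $\sigma_6=0$. In weight $6$ the only ones of nonzero frequency are $\kappa_1^2$ and its conjugate. So $Z_7$ is a standard astroid of radius $c_7|\nabla\kappa|^2$, with $c_7$ universal.

We compute the constants at the origin of the two models
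\[
\alpha=dw-x\,dy,\qquad\g=\beta^{-1}dx^2+\beta\,dy^2,\qquad\beta=1-x^k,\qquad k=3,4.
\]
Here $\kappa=-\beta''/2$ and $|Q|=\beta|\kappa''|/2$. For $k=4$ we have $|Q(0)|=6$. For $k=3$ we have $Q\equiv0$ and $\nabla\kappa(0)=3\partial_x$. Since $\beta'(0)=0$, the $y$-axis is a geodesic, and the point $(0,y,w)$ is $\Psi_0(iy,w)$.

The Hamiltonian is $\frac12\big(\beta p_x^2+\beta^{-1}(p_y+xp_w)^2\big)$. For small $\rho\neq0$, take $p_x(0)=0$, $p_y=-\operatorname{sign}\rho$ and $p_w=1/|\rho|$. The motion of $(x,p_x)$ is periodic, with period $2\pi|\rho|(1+o(1))$. Two neighbouring geodesics with opposite values of $p_x(0)$ and the same $p_y,p_w$ follow the same periodic orbit, so they meet after one period. The point reached after one period by our geodesic is therefore conjugate, and it is the one found in Lemma \ref{lem:param}, with $\theta=-\frac\pi2\operatorname{sign}\rho$. Setting $x=\rho(1+u)$, its coordinates are $x=0$ and
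\[
y=\rho\oint\frac{u\,du}{\beta\sqrt{\beta-u^2}},\qquad w=\rho^2\oint\frac{u(1+u)\,du}{\beta\sqrt{\beta-u^2}}.
\]
We regard these as integrals over a fixed complex contour around $[-1,1]$, and expand in $\delta=1-\beta=\rho^k(1+u)^k$. For a polynomial $P(u)$ this gives
\[
\frac1{2\pi}\oint\frac{P\,du}{\beta\sqrt{\beta-u^2}}=\sum_{n\geq0}I_n(P\delta^n),
\]
with linear forms $I_n$ independent of $\delta$. They are found by taking $\delta$ constant: they vanish on odd monomials, and $\sum_nI_n(u^{2j})\delta^n=4^{-j}\binom{2j}{j}(1-\delta)^{j-1}$. In particular
\[
I_0(u^2)=\tfrac12,\qquad I_1(u^2)=I_2(u^2)=I_2(u^4)=0,\qquad I_1(u^4)=-\tfrac38,\qquad I_2(u^6)=\tfrac5{16}.
\]
For $k=4$ we obtain $y=-3\pi\rho^5+O(\rho^9)$ and $w=\pi\rho^2+O(\rho^6)$. For $k=3$ we obtain
\[
y=-\tfrac{3\pi}4\rho^4+\tfrac{15\pi}4\rho^7+O(\rho^{10}),\qquad w=\pi\rho^2\big(1-3\rho^3+O(\rho^6)\big).
\]
Put $w=\pi h^2$ and let $\pm$ be the sign of $\rho$. For $k=3$ we have $\rho^4=h^4\pm6h^7+O(h^{10})$. Thus
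\[
y=\mp3\pi h^5+O(h^9)\quad(k=4),\qquad y=-\tfrac{3\pi}4(h^4\pm h^7)+O(h^{10})\quad(k=3).
\]
This gives $Z_4=V$. The values found for $Z_5$ and $Z_7$ are nonzero and parallel to $e^{i\theta}$, so they are cusps by \eqref{eq:astroid}. Hence $6c_5=3\pi$ and $9c_7=3\pi/4$.
\end{proof}

We now study $\Gamma^+$ as a subset of $M\times M$. For any point $p$, working in the chart $\Psi_p$, define
\begin{equation}\label{eq:conormal}
\xi=\det(v,dz)-\frac{\det(v,\partial_hZ)}{2\pi h}\,dw,\qquad\eta=\xi\circ\partial_p\Kcal\in T_p^*M.
\end{equation}
Wherever $\sigma\neq0$, the map $(p,h,\theta)\mapsto(p,\Kcal(p,h,\theta))$ is an immersion with conormal $(-\eta,\xi)$. The covector $\eta$ is smooth up to $h=0$, where it equals $\det(e^{i\theta},dz)$. Consequently, for small $h$,
\begin{equation}\label{eq:turn}
\eta|_{\Delta_p}\neq0,\ \text{ and its direction turns strictly monotonically with }\theta.
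\end{equation}

\begin{Def}[Ordinary points]
A point $q\in\Gamma^+(p)$ is \textnormal{ordinary} if $\Gamma^+$ is a smooth hypersurface near $(p,q)$, with conormal $(-\eta,\xi)$ given by \eqref{eq:conormal}, and if $\xi(R)\neq0$ and $\eta(R)\neq0$.
\end{Def}

\begin{lem}[The conjugacy hypersurface]\label{lem:ordinary}
Let $p$ be regular and $h_0>0$ small enough. Then $\Kcal(p,\cdot,\cdot)$ is a topological embedding of $(0,h_0)\times\Sbb^1$, and the ordinary points contain an open dense subset of its image. As $q$ ranges over any dense set of ordinary points, the covectors $\eta$ span $T_p^*M$.
\end{lem}

\begin{proof}
Let $p\in M_m$. By Theorem \ref{thm:astroids}, the function $h^{-m}\sigma$ is smooth and has four simple zeros in $\theta$ for small $h\geq0$. After translation and division by $h^m$, the curve $Z(h,\cdot)$ converges smoothly to an astroid. It could therefore fail to be injective only on a short arc around a zero $\theta_*(h)$ of $\sigma$. On such an arc,
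\[
\partial_\theta\det(v(\theta_*),Z)=\sigma\det(v(\theta_*),v(\theta))
\]
has constant sign and vanishes only at $\theta_*$. So $Z(h,\cdot)$ is injective. As $h$ is a continuous function of the pair $(p,q)$ and $\Sbb^1$ is compact, we obtain an embedding, and $\Gamma^+$ is a smooth hypersurface near $(p,q)$ whenever $\sigma\neq0$.

Let $Z_k$ be the first nonzero coefficient of $Z$. Then $k\leq5$, and $Z_k$ is either a standard astroid or a nonzero constant. In both cases $\det(e^{i\theta},Z_k)$ has only simple zeros, and
\[
\xi(R)=-\tfrac k{2\pi}h^{k-2}\det(e^{i\theta},Z_k)+O(h^{k-1}).
\]
In the fixed chart $\Psi_p$, we have $\Kcal(x,h,\theta)=x+(0,\pi h^2)+h^3Y(x,\theta)+O(h^4)$, with a smooth remainder and $|Y|\leq C|A(x)|$. Hence $\eta(R)-\xi(R)$ is $O(h^3)$, and it is $O(h^4)$ if $A$ is flat at $p$. In all cases it is $O(h^{k-1})$. The zeros of $\sigma$, $\xi(R)$ and $\eta(R)$ thus lie on finitely many curves $\theta=\theta_j(h)$, and all other points are ordinary.

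Finally, the span in the statement is closed, so it contains all the limits $\det(e^{i\theta},dz)$. These span the annihilator of $R$. It also contains a covector with $\eta(R)\neq0$.
\end{proof}

\section{Rigidity for diffeomorphisms}\label{sec:smooth}

From now on $f:M'\to M$ is a homeomorphism which preserves caustics, $p=f(p')$, and primes denote objects attached to $M'$.

\begin{lem}[Reeb orbits are preserved]\label{lem:reeb}
For a suitable sign of $\alpha'$ near $p'$, the map $f\times f$ sends $\Gamma'^+$ onto $\Gamma^+$. In the charts $\Psi_{p'}$ and $\Psi_p$, we have $f(z,w)=(\varphi(z),F(z,w))$ with $F$ increasing in $w$.
\end{lem}

\begin{proof}
In a fixed chart, a pair $(x,q)$ with $q=\Kcal(x,h,\theta)$ satisfies, uniformly,
\begin{equation}\label{eq:step}
w(q)-w(x)=\pi h^2+O(h^3),\qquad z(q)-z(x)=O(h^3).
\end{equation}
So $\Gamma^+$ and $\Gamma^-$ are separated by the sign of $w(q)-w(x)$. Each has arbitrarily small connected representatives, and the same holds in $M'$. This proves the first claim.

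Fix $q_0$ near $p'$ and a small $s>0$. Let $N\pi h^2=s$ and $q_{j+1}=\Kcal'(q_j,h,0)$ for $0\leq j<N$. By \eqref{eq:step}, as $N\to\infty$ this chain converges to the Reeb segment from $q_0$ to $e^{sR'}q_0$. Consecutive points of the image chain form pairs of $\Gamma^+$. Their increments of height $d_j$ are positive, have bounded sum, and tend to zero uniformly by continuity of $f$. By \eqref{eq:step} again,
\[
|z(f(q_N))-z(f(q_0))|\leq C\sum\nolimits_jd_j^{3/2}\longrightarrow0.
\]
Hence $f(e^{sR'}q_0)$ lies on the forward Reeb orbit of $f(q_0)$.
\end{proof}

\begin{prop}[Smooth maps]\label{prop:smooth}
If $f$ is a smooth diffeomorphism and $M_\infty$ has empty interior, then $f$ is locally a homothety on an open dense set.
\end{prop}

\begin{proof}
On an open dense set, $p'$ is interior to some $M'_{m'}$ and $p$ is interior to some $M_m$ with $m<\infty$. Then $m'<\infty$ as well, since otherwise $\Gamma'^+(p')$ would be an arc by Lemma \ref{lem:param}(iii). We work near such a point. In the charts $\Psi_{p'}$ and $\Psi_p$,
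\[
\varphi(z)=Lz+O(|z|^2),\qquad F(z,w)=\mu w+\ell(z)+O(|z|^2+w^2),
\]
where $L$ is invertible, $\mu>0$ and $\ell$ is a real linear form.

\medskip\noindent\textit{Step 1: $L$ is a similarity.}
Let $S'_h$ and $S_h$ be the images of $Z'(h,\cdot)$ and $Z(h,\cdot)$. The map $f$ sends the section of $\Gamma'^+(p')$ at height $\pi h^2$ to points of $\Gamma^+(p)$ whose heights differ from one another by $O(h^{m'})$. Write one of these heights as $\pi\tilde h^2$, so that $\tilde h=\sqrt\mu\,h+O(h^2)$. At fixed $\theta$, the derivative of $Z$ with respect to the height is $O(h)$. Therefore $\varphi(S'_h)$ lies within $O(h^{m'+1})$ of $S_{\tilde h}$. Comparing diameters gives $m\leq m'$, and by symmetry $m=m'$.

After translating, dividing by $h^m$ and passing to a limit, we find that $L$ maps the astroid $Z'_m$ into a translate of $\mu^{m/2}Z_m$. It maps onto it, because both are Jordan curves. So $L$ sends the square of cusps to the square of cusps, and is a similarity. Its ratio $\lambda$ satisfies
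\begin{equation}\label{eq:ratio}
\lambda\,r'=\mu^{m/2}\,r.
\end{equation}

\noindent\textit{Step 2: the case $m=3$.}
Write $Z'=h^3a+h^4a_4+O(h^5)$. In the target, use the coordinates $(L^{-1}z,w/\mu)$, and reparametrize by rescaling $h$ and by a substitution $\theta\mapsto\pm\theta+\theta_1$. By Step 1, this can be done so that $\Gamma^+(p)$ becomes
\[
z=h^3a(\theta)+h^4\tilde a_4(\theta)+O(h^5),\qquad w=\pi h^2,
\]
with the same $a$. By Lemma \ref{lem:param}(iv), both $e^{-i\theta}a_4$ and $e^{-i\theta}\tilde a_4$ have degree at most $3$.

Fix an angle $\theta$ which is not a cusp of $a$. The image under $f$ of the point with parameters $(h,\theta)$ has parameters
\[
\tilde h=h+\frac{h^2}{2\pi\mu}\,\ell(a(\theta))+O(h^3),\qquad\tilde\theta=\theta+O(h).
\]
Equate the $z$-coordinates and apply $\det(e^{i\theta},\cdot)$, which annihilates $\partial_\theta a$. The terms in $h^4$ give
\[
\det(e^{i\theta},a_4-\tilde a_4)=\frac3{2\pi\mu}\,\ell(a)\,\det(e^{i\theta},a).
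\]
The left side has degree at most $3$. If $\ell\neq0$, then $\ell(a)$ has degree exactly $3$, and by \eqref{eq:astroid} the right side has degree exactly $5$. Hence $\ell=0$.

This holds at all nearby points, so $f^*\alpha=\mu\alpha'$ and $df(R')=\mu R$ for a positive function $\mu$. Contracting $f^*d\alpha=d(\mu\alpha')$ with $R'$ gives $d\mu=(R'\mu)\alpha'$. Thus $d\mu$ vanishes on $\Delta'$, and $\mu$ is constant. Now $df|_{\Delta'}$ is conformal and multiplies areas by the constant $\mu$, so $f$ is a local homothety.

\medskip\noindent\textit{Step 3: the cases $m=5$ and $m=7$.}
Both torsions vanish on the open sets considered, so both Reeb flows preserve the conjugacy relations. Passing to an open dense subset, we may assume $V'\neq0$.

We use the following remark twice. Let $u$ be a smooth function such that $u(x)=u(q)$ for all $(x,q)\in\Gamma'^+$ near each sufficiently close ordinary pair. Then $du(x)$ is a multiple of all the corresponding covectors $\eta'$, so $du=0$ by Lemma \ref{lem:ordinary}.

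Let $\mu=\partial_wF$, now regarded as a function. Near an ordinary pair $(x,q)$, both $(R',R')$ and the pulled-back field $(R'/\mu(x),R'/\mu(q))$ are tangent to $\Gamma'^+$. As $\xi'(R')\neq0$, this forces $\mu(x)=\mu(q)$. So $\mu$ is constant. Multiplying $\g'$ by a constant, we arrange that $\mu=1$.

By Step 1, $\varphi$ is a conformal map between the surfaces of Reeb orbits. The terms in $h^4$ of the caustics show that $\varphi_*V'=V$. If $m=7$, it follows that $r=\lambda^2r'$. If $m=5$, then $r$ is the norm of the trace-free part of the endomorphism $\g^{-1}\Lcal_V\g$. This part depends only on $V$ and on the conformal class, so $r=r'$. In both cases \eqref{eq:ratio} gives $\lambda=1$.

Hence $\varphi$ is an isometry. It preserves orientation, since it matches both $\nabla\kappa$ and $J\nabla\kappa$. It therefore lifts to a local isometry $(z,w)\mapsto(\varphi(z),w+s(z))$ sending $p'$ to $p$. Composing $f$ with the inverse of this lift, we get a map $(z,w)\mapsto(z,w+u(z))$ which preserves $\Gamma'^+$.

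Let $(x,q)\in\Gamma'^+$ be close to $(p',p')$, and set
\[
T=\{w(\tilde q)-w(x):\tilde q\in\Gamma'^+(x),\ z(\tilde q)=z(q)\}.
\]
By Reeb invariance, $T$ depends only on $z(x)$ and $z(q)$. Since $V'\neq0$, the distance $|z(\tilde q)-z(x)|$ is comparable to $h^4$, so all the points $\tilde q$ are close to $x$. We may thus apply our map to every pair $(x,\tilde q)$, which gives $T+u(q)-u(x)\subset T$. As $T$ is bounded and nonempty, $u(q)=u(x)$. So $u$ is constant, and $f$ is a local isometry for the rescaled metric.
\end{proof}

\begin{lem}[Extension of homotheties]\label{lem:extend}
Let $\Phi:M'\to M$ be a homeomorphism of connected 3D-contact sub-Riemannian manifolds. It is a homothety in each of the following cases.
\begin{enumerate}
\item[(i)] $\Phi$ is of class $C^1$ and is locally a homothety on an open dense set.
\item[(ii)] $\Phi$ is locally a homothety outside a smooth embedded surface $S$ which is closed in $M'$.
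\end{enumerate}
\end{lem}

\begin{proof}
Both statements are local. We extend $\g$ by zero along $R$, so that $\g+\alpha^2$ is a Riemannian metric.

(i) Let $\mu=(\Phi^*\alpha)(R')$. By continuity, the identities
\[
\Phi^*\alpha=\mu\alpha',\qquad\Phi^*d\alpha=\mu\,d\alpha',\qquad\Phi^*(\g+\alpha^2)=|\mu|\g'+\mu^2\alpha'^2
\]
hold everywhere. For a $C^1$ map, $d\Phi^*\alpha=\Phi^*d\alpha$ in the sense of distributions, so $d\mu\wedge\alpha'=0$. Horizontal fields and their brackets therefore annihilate $\mu$, which is a nonzero constant. Then $\Phi$ is an isometry of smooth Riemannian metrics, and it is smooth by the Myers--Steenrod theorem.

(ii) Take a small coordinate ball which $S$ cuts into two half-balls. On each, $\Phi$ has a constant ratio $\lambda_\pm$ and is an isometry from $\lambda_\pm^2\g'+\lambda_\pm^4\alpha'^2$ to $\g+\alpha^2$. Its first derivatives are bounded, and so are its second derivatives by the transformation rule for Christoffel symbols. Thus $\Phi$ is $C^1$ up to $S$ from each side.

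The two differentials agree on $TS$, which contains a horizontal line, so $\lambda_+=\lambda_-$. They are then linear isometries which agree on a plane. Their determinants have the same sign because $\Phi$ is a homeomorphism, so they are equal. Now (i) applies.
\end{proof}

\section{Rigidity for homeomorphisms}\label{sec:top}

In this section we remove the smoothness assumption and prove Theorem \ref{thm:main}.

\begin{prop}[Automatic smoothness]\label{prop:top}
If $p=f(p')$ is regular, then $f$ is a homothety near $p'$.
\end{prop}

\begin{proof}
We use the charts of Lemma \ref{lem:reeb}, and stay in a small neighbourhood of $p$ disjoint from $M_\infty$.

\medskip\noindent\textit{Step 1: pairs which are smooth on both sides.}
Call an ordinary point $q=f(q')$ of $\Gamma^+(p)$ \textit{good} if, near $(p',q')$, the set $\Gamma'^+$ is a smooth hypersurface parametrized by a piece of $\Kcal'$ on which $\sigma'\neq0$ and $\xi'(R')\neq0$. This is an open condition. We claim that good points are dense in $\Gamma^+(p)$ near $p$.

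Let $W$ be a nonempty open set of ordinary points. Then $W'=f^{-1}(W)$ is a topological surface, open in $\Gamma'^+(p')$. If $\sigma'$ vanished on the whole open set of parameters mapped into $W'$, then $W'$ would be a countable union of arcs parametrized by the height. This contradicts Baire's theorem. So the parametrization of $\Gamma'^+$ is an immersion at some parameter above $W'$.

Near the corresponding pair, $\Gamma'^+$ is a topological $5$-manifold, being homeomorphic to a piece of $\Gamma^+$. By invariance of domain, it coincides there with the immersed piece. Finally, $\xi'(R')$ cannot vanish on an open part of $W'$. Otherwise $W'$ would contain a Reeb segment, and so would $W$ by Lemma \ref{lem:reeb}, contradicting $\xi(R)\neq0$. The claim follows.

\medskip\noindent\textit{Step 2: three height functions.}
Let $q$ be good. For $x$ near $p$, let $\tau(x)$ be the height of the point near $q$ at which $\Gamma^+(x)$ crosses the Reeb orbit of $q$. This is a smooth function, with $d\tau(p)=\eta/\xi(R)$. Define $\tau'$ near $p'$ in the same way. Then $\tau\circ f=\psi\circ\tau'$, where $\psi=F(z(q'),\cdot)$ is an increasing homeomorphism of intervals.

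By Lemma \ref{lem:ordinary}, there are good points $q_1,q_2,q_3$ for which the $d\tau_i(p)$ are independent. By \eqref{eq:turn} applied in $M'$, we can move them slightly so that the $d\tau'_i(p')$ are also pairwise independent. We obtain
\begin{equation}\label{eq:web}
\tau_i\circ f=\psi_i\circ\tau_i',\qquad i=1,2,3,
\end{equation}
on a small box $U'$ around $p'$, in coordinates whose first two are $\tau_1'$ and $\tau_2'$. We shrink $U'$ so that $(\tau_1,\tau_2,\tau_3)$ is a chart on $f(U')$ and the $d\tau_i'$ remain pairwise independent. We also arrange that $|R\tau_i|$, $|\nabla\tau_i|$ and $|\nabla'\tau_i'|$ are bounded above and below by positive constants.

\medskip\noindent\textit{Step 3: smoothness on a dense set.}
Let $\Omega\subset U'$ be the open set where all three $R'\tau_i'$ are nonzero. By \eqref{eq:web}, each $\tau_i'$ is strictly monotone along Reeb orbits, so $\Omega$ is dense.

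Along the Reeb orbit of a point $x\in\Omega$, each $\psi_i$ differs from $F(z(x),\cdot)$ by smooth changes of variable in the source and the target. Hence, if $\psi_j$ is differentiable at $\tau_j'(x)$, then $\psi_i$ is differentiable at $\tau_i'(x)$, and
\begin{equation}\label{eq:boot}
\dot\psi_i(\tau_i'(x))\,\frac{R'\tau_i'(x)}{R\tau_i(f(x))}=\partial_wF(x)=\dot\psi_j(\tau_j'(x))\,\frac{R'\tau_j'(x)}{R\tau_j(f(x))}.
\end{equation}
Assume that $f$ is of class $C^k$ on $\Omega$, with $k\geq0$. Fix $x_0\in\Omega$ and $i\neq j$. By Lebesgue's theorem, the monotone function $\psi_j$ has a finite derivative at points $t_j$ arbitrarily close to $\tau_j'(x_0)$. For such a $t_j$, there is a smooth curve $x(t)$ in $\Omega$, defined near $t=\tau_i'(x_0)$, with
\[
\tau_i'(x(t))=t,\qquad\tau_j'(x(t))=t_j.
\]
Along this curve, \eqref{eq:boot} shows that $\dot\psi_i$ exists and is $C^k$ near $\tau_i'(x_0)$. This holds for each $i$, so $f$ is $C^{k+1}$ near $x_0$ by \eqref{eq:web}. By induction, $f$ is smooth on $\Omega$.

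Since $f$ is open, Sard's theorem shows that it is a local diffeomorphism on an open dense subset of $\Omega$. By Proposition \ref{prop:smooth}, it is locally a homothety on an open dense set $\Ocal\subset U'$.

\medskip\noindent\textit{Step 4: the point $p'$ belongs to $\Omega$.}
Let $\lambda$ be the ratio of $f$, a locally constant function on $\Ocal$. Differentiating \eqref{eq:web} on $\Ocal$ gives
\[
\lambda\,|\nabla\tau_i|\circ f=(\dot\psi_i\circ\tau_i')\,|\nabla'\tau_i'|,\qquad\lambda^2\,(R\tau_i)\circ f=(\dot\psi_i\circ\tau_i')\,R'\tau_i'.
\]
So $\lambda$, $\dot\psi_i\circ\tau_i'$ and $|R'\tau_i'|$ are comparable on $\Ocal$, with uniform constants. In particular, $\lambda$ has comparable values at any two points of $\Ocal$ on the same level of some $\tau_i'$.

Let $\Ocal_1$ and $\Ocal_2$ be components of $\Ocal$. The set
\[
\{x\in U':\tau_1'(x)\in\tau_1'(\Ocal_1),\ \tau_2'(x)\in\tau_2'(\Ocal_2)\}
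\]
is open and nonempty, so it meets $\Ocal$. The values of $\lambda$ on $\Ocal_1$ and $\Ocal_2$ are therefore uniformly comparable. Hence $\lambda$, and with it each $|R'\tau_i'|$, has a positive lower bound on $\Ocal$. By density, $\Omega=U'$. Thus $f$ is smooth on $U'$, and Lemma \ref{lem:extend}(i) concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $B\subset M$ be the closed set of points near which $f^{-1}$ is not a homothety. By Proposition \ref{prop:top} and \eqref{eq:thin}, $B$ is thin, so it is covered by countably many compact pieces of smooth surfaces. Suppose that $B\neq\emptyset$. By Baire's theorem, there are a ball $U$ and a smooth surface $S$, closed in $U$, such that $\emptyset\neq B\cap U\subset S$. Lemma \ref{lem:extend}(ii), applied to $f^{-1}|_U$, gives a contradiction. So $B$ is empty, and the ratio is constant because $M$ is connected.

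(ii) Regular points are dense, so Proposition \ref{prop:top} gives the first claim. The second follows from Lemma \ref{lem:extend}(i).

(iii) In the interior of $M_\infty$, Lemma \ref{lem:param}(iii) shows that $\Gamma$ consists of the pairs of distinct points on a short Reeb segment. It is therefore preserved by the flow of $uR$, for any function $u$ with small compact support in this interior. A nontrivial map of this kind is the identity on an open set, so it is not a homothety.
\end{proof}

A homothety of a compact manifold onto itself preserves the diameter, which gives the following.

\begin{cor}[Symmetries of the caustics]
If $M$ is compact and connected and $M_\infty$ is thin, then the homeomorphisms of $M$ which preserve caustics are exactly its isometries.
\end{cor}

The exceptional structures can themselves be recognized from their caustics.

\begin{cor}[Perfect focusing]
A smooth 3D-contact sub-Riemannian manifold is a space form if and only if, at every point, the germ of each semi-caustic is a curve.
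\end{cor}

\begin{proof}
Space forms have this property by Lemma \ref{lem:param}(iii). Conversely, it excludes regular points by Lemma \ref{lem:ordinary}. The closed set $M_\infty$ is then dense, so it equals $M$.
\end{proof}

The conjugate locus cannot be replaced by the cut locus in Theorem \ref{thm:main}. For the standard structure on the group $SH(2)$, which is analytic and not a space form, the cut locus of the identity lies in the normal subgroup $N$ of translations \cite{BSB}. For any smooth map $n:SH(2)/N\to N$, the diffeomorphism $x\mapsto n(xN)\,x$ acts on each coset of $N$ as a left translation. It therefore preserves all cut loci.

\end{document}
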